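# On the worst-case delay in delayed strong detectability of discrete-event systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state automaton (FSA) is $K$-delayed strongly detectable if, after a transient, each of its states can be identified once $K$ further outputs have been observed. Zhang and Giua proved that if some $K$ works for an $n$-state FSA, then $K=n^2$ works. We ask how far this bound can be lowered, in particular when the observer only needs a short list of candidates for the state. The optimal bound for exact identification is $n(n-1)/2$. Our main result is that short lists give asymptotically no improvement, even with only two output labels. For $r=o(\log n/\log\log n)$, we construct delayed strongly detectable FSAs with at most $n$ states and two labels in which $r$ candidates survive $(1/2-o(1))n^2$ further outputs. For $2\le r\le n^{1/61}$, we obtain the lower bound $\Omega(n^2\min\{1,(\log n)/r\})$, which has the optimal order when $r=O(\log n)$. The examples are strongly connected and have no unobservable events. The construction also shows that the largest synchronization delay of an $n$-state deterministic local automaton over two letters is $(1/2-o(1))n^2$.

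## 1 Introduction

*Detectability* describes whether the state of a partially observed system can be recovered from its outputs. For *discrete-event systems* modeled by *finite-state automata* (FSAs), Shu, Lin and Ying [1] introduced *strong detectability*, which requires every sufficiently long output sequence to determine the current state. Shu and Lin [2] allowed the observer to wait: a system is *$(k_1,k_2)$-detectable* if every state reached after at least $k_1$ outputs is known $k_2$ outputs later.

Zhang and Giua [3] (see also [4]) call a system *$K$-delayed strongly detectable* if it is $(k_1,K)$-detectable for some $k_1$. They treat both finite and infinite output sequences, with no assumption on the FSA. Their concurrent composition tracks pairs of states, and it shows that neither $K$ nor $k_1$ has to exceed $n^2$ for an FSA with $n$ states. Under two standing assumptions the bound already appears in [2].

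A quadratic wait may be too long in practice. A natural remedy is to accept a small set of candidates in place of the exact state, as Hadjicostis and Seatzu [5] do for estimation without delay. Consider the FSA with states $0,\dots,4$, initial state $4$, and the following transitions.

| label | transitions |
|---|---|
| $a$ | $0\to1,\ 1\to2,\ 2\to3,\ 3\to4$ |
| $b$ | $2\to0,\ 3\to2,\ 4\to4$ |
| $c$ | $4\to0,\ 4\to1,\ 4\to2$ |

Two distinct states cannot both produce $c$. The label $a$ moves a pair of states upward, and $b$ doubles their distance. So two distinct states cannot produce the same long sequence, and the FSA is delayed strongly detectable. After $c$ there are three candidates, and all three survive the outputs $aab$:
$$(0,1,2)\to(1,2,3)\to(2,3,4)\to(0,2,4).$$
With $n$ states and more labels, running through all arithmetic progressions in this way keeps $r$ candidates alive for about $n^2/(2(r-1))$ steps. Since $r$ candidates occupy $\binom r2$ pairs of states at every step, one might expect that the worst-case delay must fall as $r$ grows. We show that, up to almost logarithmic $r$, even its leading constant stays the same.

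We obtain three results.

1. If an $n$-state FSA is delayed strongly detectable, then the delay $\binom n2$ and the transient $\binom{n+1}2$ suffice (Theorem 1). The delay $\binom n2$ is attained when the number of labels is unrestricted (Example 1).
2. For large $n$ and $2\le r\le n^{1/61}$, there is a delayed strongly detectable FSA with at most $n$ states and **two labels** in which $r$ candidates survive at least
$$F(n,r)=\max\left\{\Big(1-\frac{400\,r\log\log n}{\log n}\Big)\frac{n^2}{2},\ \ \frac{n^2}{33}\min\Big\{1,\frac{\log n}{80\,r}\Big\}\right\}\tag{1}$$
further outputs, at arbitrarily late times. This is the main result (Theorem 5).
3. The same lower bound holds for the transient of a strongly detectable two-label FSA (also Theorem 5).

The closest earlier results concern two candidates. Gill [6] showed that $\binom n2$ is the exact bound on the memory of a finite-memory sequential machine. Newborn [7] attained it with binary inputs and outputs, which amounts to four labels. Trahtman [8] proved the corresponding exact bound for local testability, using a growing alphabet. Result 1 adapts their counting of unordered pairs to detectability, and we include it as the benchmark for the lower bounds. Over two letters, Béal and Senellart [9] and Trahtman [8] proved lower bounds of order $n^2$, for the synchronization delay of local automata and the order of local testability, respectively. We know of no earlier determination of the leading constant over two letters, or of the leading constant for any $r\ge3$ over any alphabet.

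Section 2 fixes notation and Section 3 proves the upper bounds. Section 4 constructs examples with many labels. Section 5 converts them to two labels while asymptotically preserving the ratio of the delay to the square of the number of states. Section 6 concludes, and is followed by a discussion of larger $r$.

## 2 Preliminaries

Logarithms are natural, and $[i,j]$ is the set of integers from $i$ to $j$. The length of a word $w$ is $|w|$, and its reversal is $\overleftarrow w$.

Following [3], we write an FSA as $\mathcal S=(X,T,X_0,\to,\Sigma,\ell)$. Here $X$, $T$, $\Sigma$ are finite sets of states, events and labels, $X_0\subset X$ is the set of initial states, $\to\ \subset X\times T\times X$ is the transition relation, and $\ell:T\to\Sigma\cup\{\epsilon\}$ is the labeling. Events labeled by the empty word $\epsilon$ are *unobservable*. The label of a path is the concatenation of the labels of its events. Empty paths are allowed.

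The sets $\mathcal L(\mathcal S)$ and $\mathcal L^\omega(\mathcal S)$ consist of the finite and the infinite labels of paths starting in $X_0$. The *delayed estimate* $\mathcal M(\mathcal S,\sigma_1,\sigma_2)$ is the set of states $x$ such that a path labeled $\sigma_1$ leads from $X_0$ to $x$ and a path labeled $\sigma_2$ starts at $x$.

We treat the two settings of [3] together. In the *$*$-setting*, a word is *admissible* if it belongs to $\mathcal L(\mathcal S)$. In the *$\omega$-setting*, it is admissible if it is a prefix of an element of $\mathcal L^\omega(\mathcal S)$.

**Definition 1.** For $r\ge2$, let $K_r(\mathcal S)$ be the least $K\in\mathbb N$ for which there is $k\in\mathbb N$ such that
$$|\mathcal M(\mathcal S,\sigma_1,\sigma_2)|<r\quad\text{whenever }\sigma_1\sigma_2\text{ is admissible},\ |\sigma_1|\ge k,\ |\sigma_2|\ge K.\tag{2}$$
If there is no such $K$, put $K_r(\mathcal S)=\infty$.

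For $r=2$, condition (2) is $(k,K)$-detectability. Thus $\mathcal S$ is $K$-delayed strongly detectable exactly when $K\ge K_2(\mathcal S)$. We call $\mathcal S$ *delayed strongly detectable* if $K_2(\mathcal S)<\infty$. Clearly $K_r(\mathcal S)\le K_2(\mathcal S)$.

All our examples satisfy the following assumption, under which the two settings coincide. The upper bounds do not use it.

**Assumption 1.** The FSA has at least two states, is strongly connected, and has no unobservable events.

We repeatedly use one observation. Take two paths with the same label and cut them, at states $x_0,x_1,\dots$ and $y_0,y_1,\dots$, into pieces that each contain one observable event.

> **(R)** If $\{x_s,y_s\}=\{x_t,y_t\}$ for some $s<t$, then there are closed paths at $x_s$ and at $y_s$ with the same nonempty label.

Indeed, if $v$ is the label read between the two cuts, then $v^2$ is such a label.

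A *partial deterministic automaton* (DFA) has a finite state set $Q$ on which each letter acts as a partial map. We write $x\cdot w$ for the image of $x$ under a word $w$, and $Q\cdot w$ for the set of all defined images. The DFA is *local* if no nonempty word fixes two distinct states. By (R), a local DFA satisfies
$$|Q\cdot w|\le1\quad\text{whenever }|w|\ge\tbinom{|Q|}2.\tag{3}$$
Its *synchronization delay* is the least $K$ such that $|Q\cdot w|\le 1$ for all words $w$ of length $K$.

## 3 Upper bounds on the delay and the transient

**Theorem 1.** *Let $\mathcal S$ be a delayed strongly detectable FSA with $n$ states, in either setting.*

1. *$K_2(\mathcal S)\le\binom n2$.*
2. *$\mathcal S$ is $\big(\binom{n+1}2,K\big)$-detectable for every $K\ge K_2(\mathcal S)$.*

*Proof.* Fix $k$ such that $\mathcal S$ is $(k,K_2(\mathcal S))$-detectable.

(1) Put $N=\binom n2$ and suppose $K_2(\mathcal S)>N$. Shortening $\sigma_2$ can only enlarge an estimate. So there are an admissible $\sigma_1\sigma_2$ with $|\sigma_1|\ge k$ and $|\sigma_2|=N$, and distinct states $x_0,y_0\in\mathcal M(\mathcal S,\sigma_1,\sigma_2)$. Cut their $\sigma_2$-paths at $x_0,\dots,x_N$ and $y_0,\dots,y_N$. In the $\omega$-setting, take the first path to be part of a path from $X_0$ with infinite label.

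No infinite word $\zeta$ labels both a path from $x_0$ and a path from $y_0$. Otherwise $\sigma_1\zeta\in\mathcal L^\omega(\mathcal S)$, and both states would stay in the estimate for every prefix of $\zeta$.

By (R), the $N+1$ sets $\{x_t,y_t\}$ are therefore distinct, so one of them is a singleton. Let $u\ge1$ be least with $x_u=y_u$. Then no path from $x_u$ has an infinite label. In the $\omega$-setting this is already a contradiction.

In the $*$-setting, put $d=N-u+1$. No cycle with nonempty label can be reached from $x_u$. Hence the $d$ states $x_u,\dots,x_N$ are distinct, and they differ from all $x_t,y_t$ with $t<u$. It follows that $n-d\ge2$ and $u\le\binom{n-d}2$. This gives the contradiction
$$N+1=u+d\le\tbinom{n-d}2+d\le N.$$

(2) Suppose that $\sigma_1\sigma_2$ is admissible, $|\sigma_1|\ge\binom{n+1}2$, $|\sigma_2|\ge K$, and $x\ne y$ belong to $\mathcal M(\mathcal S,\sigma_1,\sigma_2)$. In the $\omega$-setting, choose $x$ so that its $\sigma_2$-path extends to a path with infinite label.

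There are only $\binom{n+1}2$ sets of one or two states, so (R) applies to the $\sigma_1$-paths leading to $x$ and $y$. Inserting the resulting closed paths $k$ times gives an admissible $\sigma_1'\sigma_2$ with $|\sigma_1'|\ge k$ and $x,y\in\mathcal M(\mathcal S,\sigma_1',\sigma_2)$. This contradicts the choice of $k$. ∎

**Remark 1.** With a single label $a$, a state that can produce $a^n$ can produce $a^\omega$. Hence $K_2(\mathcal S)\le n$ whenever it is finite, and a quadratic delay requires at least two labels.

## 4 Constructions with many labels

### 4.1 From chains to automata

**Definition 2.** A word $w$ is an *$r$-witness* of a DFA if $Q\cdot w$ contains $r$ distinct states that some word maps to one common state.

**Proposition 1.** *Suppose that a strongly connected local DFA has an $r$-witness $w$, where $r\ge2$. Then there are FSAs $\mathcal S$ and $\mathcal S'$ with the same states and labels as the DFA, both satisfying Assumption 1, such that:*

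1. *$\mathcal S$ has one initial state, is delayed strongly detectable, and has $K_r(\mathcal S)>|w|$;*
2. *$\mathcal S'$ is strongly detectable, that is, $K_2(\mathcal S')=0$, and $|\mathcal M(\mathcal S',w,\epsilon)|\ge r$.*

*Proof.* Give each transition its own event, labeled by its letter. To obtain $\mathcal S'$, make all states initial. Then $\mathcal M(\mathcal S',\sigma,\epsilon)=Q\cdot\sigma$, and the second claim follows from (3).

To obtain $\mathcal S$, reverse all transitions and choose any initial state. Then $\mathcal M(\mathcal S,\sigma_1,\sigma_2)\subset Q\cdot\overleftarrow{\sigma_2}$, so $K_2(\mathcal S)<\infty$ by (3).

Let $x_1,\dots,x_r\in Q\cdot w$ be distinct, with $x_i\cdot u=z$ for all $i$. By strong connectivity, arbitrarily long words $\sigma$ lead in $\mathcal S$ from the initial state to $z$. For each of them, $\mathcal M(\mathcal S,\sigma\overleftarrow u,\overleftarrow w)$ contains $x_1,\dots,x_r$. ∎

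To find long witnesses, we move $r$ tokens on the vertices of a complete graph whose edges are ranked. At every step, the edge between every two tokens must increase in rank.

**Definition 3.** Let $|I|=r\ge2$ and $|V|=m$. An *$(m,r)$-chain of length $L$* is a sequence of injections $\varphi_1,\dots,\varphi_L:I\to V$ for which there is a map $\rho$ from the two-element subsets of $V$ to a totally ordered set such that
$$\rho(\varphi_1(e))<\rho(\varphi_2(e))<\dots<\rho(\varphi_L(e))$$
for every two-element set $e\subset I$.

**Proposition 2.** *An $(m,r)$-chain of length $L$ yields a strongly connected local DFA with $m$ states, at most $m^2$ letters, and an $r$-witness of length $L-1$.*

*Proof.* The state set is $V$. For $t\in[1,L-1]$, a letter $a_t$ maps $\varphi_t(i)$ to $\varphi_{t+1}(i)$ for each $i\in I$, and is undefined elsewhere. For each $x\in V$, a further letter maps every state to $x$. Since $L\le\binom m2$, there are at most $m^2$ letters.

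The constant letters make the DFA strongly connected, and make $a_1\cdots a_{L-1}$ an $r$-witness. A nonempty word fixing two distinct states could contain no constant letter. Each of its letters would then raise the rank of the current pair, which is impossible. ∎

**Example 1.** Let $V=[0,n-1]$ and $I=[0,r-1]$. List all progressions $i\mapsto b+id$ in $V$ with $d\ge1$, in lexicographic order of $(d,b)$. Rank $\{x,y\}$ by $(|x-y|,\min\{x,y\})$, also lexicographically. Tokens $i<j$ then have rank $((j-i)d,\ b+id)$, so the list is a chain.

For $r=2$ its length is $\binom n2$. By Propositions 1 and 2, the bound of Theorem 1(1) is attained for every $n\ge2$.

### 4.2 Constructing nearly longest chains

Example 1 loses a factor of about $r-1$, because most differences $d$ are too large. Over a prime field, every difference is small in a suitable unit. We will assign a unit to each difference so that most differences $a$ share their unit with $2a,\dots,ra$.

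The assignment uses competing exponential clocks, a known device for random partitions [10, 11]. It resembles the cutting of discrete tori in [12]. The underlying idea is the familiar one that the multiplicative group generated by finitely many primes has almost invariant finite subsets.

**Theorem 2.** *Let $r\ge2$ and $0<\varepsilon<1/4$, and let $q$ be a prime with*
$$\log q\ge\frac{5r}{\varepsilon}\log\frac{2r}{\varepsilon}.$$
*Then there is a $(q,r)$-chain of length at least $(1-4\varepsilon)\binom q2$.*

*Proof.* Let $G=\mathbb F_q^*/\{\pm1\}$, and put
$$\beta=\frac{\varepsilon}{\log r},\qquad M=\frac1\beta\log\frac{2r}\varepsilon,\qquad \Delta=\prod_{p\le r}p^{\lfloor M/\log p\rfloor},$$
where $p$ ranges over primes. There are at most $2r/\log r$ such primes [13], so $\log\Delta\le(2r/\varepsilon)\log(2r/\varepsilon)$. The hypothesis gives $\Delta^2\le q^{4/5}$ and $r/\varepsilon\le q^{1/5}$. Hence
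$$r\Delta^2\le\varepsilon q.\tag{4}$$

*Step 1: an almost invariant distribution.* For the primes $p\le r$, take independent integer random variables $\xi_p$ with $\Pr[\xi_p=j]$ proportional to $p^{-\beta|j|}$. Let $\mu$ be the distribution of $\prod_p p^{\xi_p}$ in $G$.

Let $i\in[1,r]$. Shifting $(\xi_p)$ by the exponent vector of $i$ changes each point probability by a factor between $i^{-\beta}$ and $i^\beta$. Therefore
$$e^{-\varepsilon}\mu(a)\le\mu(ia)\le e^{\varepsilon}\mu(a)\qquad(a\in G).\tag{5}$$

Summing geometric series gives $\Pr[\,|\xi_p|>M/\log p\,]\le2e^{-\beta M}=\varepsilon/r$. If none of these events occurs, then $\Delta\prod_p p^{\xi_p}$ is a positive integer dividing $\Delta^2$. Thus
$$\mu(H)\ge1-\varepsilon,\qquad\text{where }H=\{\pm d/\Delta:d\in[1,\Delta^2]\}\subset G.\tag{6}$$

*Step 2: assigning units.* Let $E_\lambda$, for $\lambda\in G$, be independent exponential variables of rate $1$. For $a\in G$, let $c(a)$ be the $\lambda$ that minimizes $E_\lambda/\mu(a/\lambda)$, where division by zero gives $\infty$. The minimizer is almost surely unique. Call $a$ *good* if
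$$a/c(a)\in H\qquad\text{and}\qquad c(ia)=c(a)\ \text{ for all }i\in[1,r].$$

Fix $a$, and write $\alpha_\lambda=\mu(a/\lambda)$ and $Y_\lambda=E_\lambda/\alpha_\lambda$. The $Y_\lambda$ are independent exponential variables whose rates $\alpha_\lambda$ sum to $1$. So $\Pr[c(a)=\lambda]=\alpha_\lambda$. By (6), the first condition fails with probability at most $\varepsilon$.

The event that $e^{2\varepsilon}Y_\lambda<Y_\nu$ for all $\nu\neq\lambda$ has probability
$$\frac{e^{-2\varepsilon}\alpha_\lambda}{e^{-2\varepsilon}\alpha_\lambda+1-\alpha_\lambda}\ge e^{-2\varepsilon}\alpha_\lambda.$$
By (5), this event implies $c(ia)=\lambda$ for all $i\in[1,r]$. These events are disjoint for different $\lambda$, so the second condition holds with probability at least $e^{-2\varepsilon}\ge1-2\varepsilon$.

We can therefore fix an outcome in which at least $(1-3\varepsilon)(q-1)/2$ elements are good.

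*Step 3: the sequence.* Order $G$ arbitrarily. For each $\lambda\in G$, choose a representative $\theta_\lambda\in\mathbb F_q^*$ of $\lambda/\Delta$. Consider all triples $(\lambda,d,b)$ such that

- $d\in[1,\Delta^2]$, and $a=\pm\theta_\lambda d$ is good with $c(a)=\lambda$;
- $b$ is an integer with $0\le b\le(1-\varepsilon)q$.

Every good element arises from some $(\lambda,d)$. So the number of triples is at least
$$(1-3\varepsilon)(1-\varepsilon)\tbinom q2\ge(1-4\varepsilon)\tbinom q2 .$$
List the triples lexicographically, and associate with each the map
$$\varphi_{\lambda,d,b}(i)=\theta_\lambda(b+id)\in\mathbb F_q,\qquad i\in[0,r-1].$$
By (4), the integers $b+id$ lie in $[0,q-1]$. In particular, the map is injective.

*Step 4: the ranks.* For distinct $x,y\in\mathbb F_q$, let $\lambda=c(\pm(x-y))$. Write $x=\theta_\lambda x'$ and $y=\theta_\lambda y'$ with $x',y'\in[0,q-1]$, and put
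$$\rho(\{x,y\})=\big(\lambda,\ |x'-y'|,\ \min\{x',y'\}\big),$$
ordered lexicographically.

Fix tokens $i<j$. Under $\varphi_{\lambda,d,b}$ their difference in $G$ is $(j-i)a$, where $a=\pm\theta_\lambda d$. Since $a$ is good, $c((j-i)a)=\lambda$. Their rank is therefore
$$\big(\lambda,\ (j-i)d,\ b+id\big),$$
which is strictly increasing in $(\lambda,d,b)$. ∎

### 4.3 Constructing chains with more tokens

A second construction gives up the leading constant and allows polynomially many tokens. Its first step is the greedy argument of Alon, Krivelevich and Sudakov [14] for independent sets in pseudorandom graphs.

**Theorem 3.** *For every sufficiently large prime $p$ and every $r$ with $2\le r\le p^{1/4}$, there is a $(2p-1,r)$-chain of length at least*
$$\frac{p^2}{8}\min\Big\{1,\frac{\log p}{5r}\Big\}.$$

*Proof.* Let $\gamma$ be a primitive root modulo $p$, and let $h=(p-1)/2$. For $x\in\mathbb F_p^*$, define $\operatorname{ind}x\in[0,h-1]$ by $x=\pm\gamma^{\operatorname{ind}x}$. Put
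$$\delta=\min\Big\{\frac12,\frac{\log p}{10r}\Big\},\qquad J=\lfloor\delta p/4\rfloor.$$
For large $p$ we have $p^{3/4}\le J<h$. Let $\Gamma_J$ be the $2J$-regular graph on $\mathbb F_p$ in which distinct $x,y$ are adjacent if $\operatorname{ind}(x-y)\ge h-J$.

*Step 1: an independent set of size $r$.* The nontrivial eigenvalues of $\Gamma_J$ are
$$2\operatorname{Re}\sum_{j=h-J}^{h-1}\exp(2\pi\mathrm i\,t\gamma^j/p),\qquad t\in\mathbb F_p^*.$$
Their moduli are at most some $\Lambda=O(\sqrt p\log p)$, by the standard completion argument. Namely, the Fourier coefficients of an interval of $\mathbb Z/(p-1)$ have total modulus $O(\log p)$, and each resulting Gauss sum has modulus at most $\sqrt p$.

Evaluate the quadratic form of the adjacency matrix on the indicator of a nonempty set $U$. This shows that some vertex of $U$ has at most $2J|U|/p+\Lambda$ neighbors in $U$.

If $|U|\ge p^{4/5}$, then $2J|U|/p\ge2p^{11/20}\ge\Lambda+1$. Deleting this vertex and its neighbors then removes at most $4J|U|/p\le\delta|U|$ vertices. Since
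$$p(1-\delta)^r\ge pe^{-2\delta r}\ge p^{4/5},$$
we can repeat this $r$ times, starting from $U=\mathbb F_p$. The chosen vertices form an independent set $I$ of size $r$.

*Step 2: the chain.* Let $V=[0,2p-2]$. For $(a,b)\in[0,J]\times[0,p-1]$, in lexicographic order, put
$$\varphi_{a,b}(s)=b+(\gamma^as\bmod p),\qquad s\in I.$$
These maps are injective. Rank $\{x,y\}$ lexicographically by $(\operatorname{ind}(x-y),\min\{x,y\})$ if $p\nmid x-y$, and arbitrarily otherwise.

For distinct $s,s'\in I$, independence gives $\operatorname{ind}(s-s')+J\le h-1$. So the first coordinate of their rank under $\varphi_{a,b}$ is $\operatorname{ind}(s-s')+a$. For fixed $a$, the second coordinate increases with $b$. We obtain a chain of length $(J+1)p\ge\delta p^2/4$, as required. ∎

## 5 Application to automata with two labels

### 5.1 Encoding a local automaton

Replacing letters by binary codewords of logarithmic length can add so many states that the quadratic delay is lost. We instead replace each of the $m$ states by a cycle of length about $n/m$, and simulate one letter by about $(n/m)^2$ binary letters.

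**Theorem 4.** *Let $m$ be sufficiently large and let $n\ge m^{15}$. Suppose that a strongly connected local DFA $\mathcal B$ has $m$ states, at most $m^2$ letters, and an $r$-witness $w$. Then there is a strongly connected local DFA over $\{0,1\}$ with at most $n$ states and an $r$-witness of length at least*
$$\Big(1-\frac4m\Big)\frac{n^2}{m^2}\,|w|.$$

*Proof.* Let the states of $\mathcal B$ be $[1,m]$, and identify its letters with integers in $[1,m^2]$. We construct a binary DFA $\mathcal A$.

*Step 1: shapes and lengths.* Put $z=8m^2$ and $g=2z^3$. The set
$$Z=\{zj^2+j:j\in[1,z]\}\subset[1,g-1]$$
is a Sidon set of the standard quadratic kind, that is, its positive differences are all distinct. Indeed, the difference $z(j^2-i^2)+(j-i)$ determines $j-i$ by reduction modulo $z$, and then determines $j+i$.

Partition $Z$ into $2m$ sets $A_1,\dots,A_m,B_1,\dots,B_m$ of size $4m$, called *shapes*. For shapes $D,D'$ and integers $s,s'$,
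$$|(s+D)\cap(s'+D')|\le1\qquad\text{unless }(s,D)=(s',D').\tag{7}$$
For $s=s'$ this follows from disjointness, and for $s\ne s'$ from the Sidon property.

Choose distinct primes $p_1,\dots,p_m$ between $(1-2/m)n/m$ and $(1-1/m)n/m$. They exist because this range splits into $m$ intervals of length $n/m^3\ge n^{4/5}$, and for all large $y$ there is a prime between $y-y^{0.525}$ and $y$ [15]. Since $g^2=2^{20}m^{12}$, for large $m$ we have
$$p_x\ge4g^2\ \text{ for all }x,\qquad\qquad\sum_xp_x+2mg^2\le n.\tag{8}$$
Let $\tau=(\min_xp_x)^2$. For $x\ne y$ we have $p_xp_y\ge\tau+\sqrt\tau$, and hence
$$p_xp_y>\tau+mg.\tag{9}$$

*Step 2: rings.* For each $x\in[1,m]$ we build a *ring* whose *positions* are the residues modulo $p_x$. It carries *tests* and *masks*. Each is a pair consisting of a starting position and a shape.

| | shape $A_x$ | shapes $B_y$ |
|---|---|---|
| tests | $(-ug,A_x)$ for $u\in[0,g]$ | $(xg,B_x)$ |
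| masks | $(-v(g+1),A_x)$ for $v\ge1$ with $v(g+1)\le p_x-(m+1)g$ | $(yg,B_y)$ for $y\neq x$ |

Around a ring, the starting positions of tests are at least $g$ apart. The same holds for masks.

A position is *blocked* if it is $0$ or belongs to $s+D$ for a mask $(s,D)$ of the ring. Position $0$ and the masks of shape $A_x$ ensure that consecutive blocked positions are at most $(m+3)g$ apart.

Each ring transition advances the position by one. The transitions enforce two rules:

- **(a)** at a blocked position, the letter read is $0$;
- **(b)** after passing the start of a test $(s,D)$, the letter $1$ is read at some position of $s+D$ during that pass.

To implement the rules, give every position a *plain* state. For each test $(s,D)$, also give the positions $s+1,\dots,s+\max D$ a *waiting* state. A ring transition from the start of a test leads to a waiting state, and any other ring transition from a plain state leads to a plain state. A transition from a waiting state leads to a plain state if it reads $1$ at a position of $s+D$, and to a waiting state otherwise. We omit ring transitions reading $1$ at blocked positions, and the transition reading $0$ from the waiting state at $s+\max D$.

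Position $0$ starts a test, so it has only a plain state. We call it the *exit* $e_x$. The plain state at position $-\tau$ is the *entry* $f_x$.

*Step 3: corridors.* Let $k=(m+4)g$. Attach to $e_x$ a path of new states, labeled $1^k$ and ending in a state $c_{x,0}$. Add the transitions
$$c_{x,t-1}\xrightarrow{0}c_{x,t}\quad(t\in[1,m^2]),\qquad\qquad c_{x,t}\xrightarrow{1}f_{x\cdot t}\quad(\text{if }x\cdot t\text{ is defined in }\mathcal B).$$
We call all of this the *corridor* of $x$. Passing through it reads $1^k0^t1$ and simulates the letter $t$.

Since position $0$ is blocked, $\mathcal A$ is deterministic. A ring and its corridor together have at most
$$p_x+(g+2)g+k+m^2\le p_x+2g^2$$
states. By (8), $\mathcal A$ has at most $n$ states.

We claim that
$$\text{every path labeled }1^k0\text{ starts at an exit and follows its corridor.}\tag{10}$$
The state before the final $0$ is either a ring state or some $c_{x,t}$. It is not $c_{x,t}$ with $t\ge1$, because such a state is entered only by $0$.

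A path of $1$s ending in a ring state consists of fewer than $(m+3)g$ ring transitions, preceded by at most one transition from a corridor. Its length is therefore less than $k$. So the state before the final $0$ is some $c_{x,0}$, and (10) follows.

*Step 4: $\mathcal A$ is local.* Suppose that a nonempty word $\pi$ fixes two states, and consider the two periodic paths labeled $\pi^\omega$ that start at them. It suffices to show that the paths are in the same state at some time. By determinism they then agree at a later multiple of $|\pi|$, so their starting states are equal. There are three cases.

*One path uses a corridor.* Then $1^k0$ occurs in $\pi^\omega$. By (10), the two paths enter corridors at exactly the same times, and the common label makes them simulate the same letters.

Suppose that they enter corridors at time $s$, from $e_x$ and $e_y$. They are back at these states at time $s+|\pi|$. So a nonempty word of $\mathcal B$ fixes both $x$ and $y$. Since $\mathcal B$ is local, $x=y$.

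*The paths stay in different rings $x$ and $y$.* By the Chinese remainder theorem, at some time both are at position $xg$. The test $(xg,B_x)$ of ring $x$ requires a $1$ that the mask $(xg,B_x)$ of ring $y$ forbids. So this case cannot occur.

*The paths stay in the same ring $x$.* If their positions agree, they meet at $e_x$. Otherwise, one is $d$ positions behind the other, where $1\le d\le p_x/2$. Choose $u\in[0,g]$ with $u\equiv d\pmod{g+1}$. Then $ug+d=v(g+1)$ for some $v\ge1$, and (8) gives
$$v(g+1)\le g^2+p_x/2\le p_x-(m+1)g.$$
When the leading path starts the test $(-ug,A_x)$, the other starts the mask $(-v(g+1),A_x)$. Rules (a) and (b) again conflict.

*Step 5: a word that takes every entry to its exit.* Define $W=W_{-\tau}\cdots W_{-1}$ by
$$W_s=\begin{cases}0&\text{if }s\bmod p_y\text{ is blocked in ring }y\text{ for some }y,\\1&\text{otherwise.}\end{cases}$$
We show that $f_x\cdot W=e_x$ for every $x$. Starting from $f_x$, the letter $W_s$ is read at position $s\bmod p_x$, so rule (a) holds.

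For rule (b), suppose that a test of ring $x$ with shape $D$ starts at a time $s\in[-\tau,-1]$. Time $0$ also starts a test, so $s+D\subset[-\tau,-1]$. We must find a $1$ among these $4m$ letters.

Call $(s',D')$, with $s'\in\mathbb Z$, an *occurrence* in ring $y$ if $(s'\bmod p_y,D')$ is a mask of that ring. No occurrence in any ring equals $(s,D)$:

- Suppose $D=A_x$. Only ring $x$ has masks of this shape, so we would have $ug\equiv v(g+1)\pmod{p_x}$ with $u,v$ as in the table. Both sides lie in $[0,p_x-1]$, so they are equal. Then $g+1$ divides $u$, which forces $u=v=0$, contrary to $v\ge1$.
- Suppose $D=B_x$. We would have $s\equiv xg$ modulo both $p_x$ and $p_y$, for some $y\ne x$. Since $s<0$, this gives $s\le xg-p_xp_y<-\tau$ by (9), a contradiction.

An occurrence $(s',D')$ can meet $s+D$ only if $|s-s'|<g$, and each ring has at most two such occurrences. By (7), all masks together account for at most $2m$ zeros in $s+D$. The positions $0$ of the rings account for at most $m$ more. Since $|D|=4m$, some letter in $s+D$ is $1$, and rule (b) holds.

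*Step 6: the witness.* Define a morphism by $\eta(t)=W1^k0^t1$. By Step 5,
$$f_x\cdot\eta(t)=f_{x\cdot t}\qquad\text{whenever }x\cdot t\text{ is defined}.$$
Since $\mathcal B$ is strongly connected, all entries lie in one strongly connected component of $\mathcal A$. This component contains every path between entries. Restrict $\mathcal A$ to it, which preserves locality.

The entries are distinct, so $\eta(w)$ is an $r$-witness. Its length is at least
$$\tau|w|\ge(1-2/m)^2(n/m)^2|w|\ge(1-4/m)(n/m)^2|w|.\qquad∎$$

### 5.2 Lower bounds on the delay and the transient

**Theorem 5.** *There is $n_0$ such that the following holds for all $n\ge n_0$ and $2\le r\le n^{1/61}$, with $F(n,r)$ as in (1). There are FSAs $\mathcal S$ and $\mathcal S'$, each with at most $n$ states and two labels and each satisfying Assumption 1, such that:*

1. *$\mathcal S$ has one initial state, and in both settings*
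$$F(n,r)<K_r(\mathcal S)\le K_2(\mathcal S)\le\tbinom n2;$$
2. *$\mathcal S'$ is strongly detectable, but its current-state estimate has at least $r$ elements after some output sequence of length at least $F(n,r)$.*

*Proof.* By Proposition 1 and Theorem 1, it suffices to find a strongly connected local DFA over two letters, with at most $n$ states and an $r$-witness of length at least $F(n,r)$. We treat the two terms of (1) separately. The primes below exist by Bertrand's postulate.

Suppose that the first term is positive. Choose a prime $q$ with $n^{1/15}/2\le q\le n^{1/15}$. For large $n$ we have $\log q\ge(\log n)/16$, and so
$$\varepsilon:=\frac{5r\log\log q}{\log q}\le\frac{80\,r\log\log n}{\log n}<\frac15.$$
Since $2r/\varepsilon\le\log q$, the hypothesis of Theorem 2 holds. Proposition 2 and Theorem 4, with $m=q$, give an $r$-witness of length at least
$$\Big(1-\frac4q\Big)\frac{n^2}{q^2}\Big((1-4\varepsilon)\binom q2-1\Big)\ge\Big(1-4\varepsilon-\frac6q\Big)\frac{n^2}2.$$
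For large $n$ this is at least the first term of (1).

For the second term, choose a prime $p$ with $n^{1/15}/4\le p\le n^{1/15}/2$. For large $n$ we have $r\le p^{1/4}$ and $\log p\ge(\log n)/16$. Theorem 3, Proposition 2 and Theorem 4, with $m=2p-1$, give an $r$-witness of length at least
$$(1-o(1))\frac{n^2}{32}\min\Big\{1,\frac{\log n}{80r}\Big\},$$
where $o(1)$ is uniform in $r$. For large $n$ this is at least the second term of (1). ∎

**Corollary 1.** *In either setting, the maximum of $K_r(\mathcal S)$ over delayed strongly detectable FSAs with at most $n$ states is*

- *$(1/2-o(1))n^2$ if $2\le r=o(\log n/\log\log n)$;*
- *$\Theta(n^2)$ if $2\le r=O(\log n)$.*

*The same holds for the maximum over those that have two labels and satisfy Assumption 1.*

Taking $r=2$ in the proof of Theorem 5 and using (3), we also obtain the leading constant in the theorem of Béal and Senellart [9].

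**Corollary 2.** *The largest synchronization delay of a local DFA with at most $n$ states over two letters is $(1/2-o(1))n^2$.*

## 6 Concluding remarks

The bounds $K\le n^2$ and $k_1\le n^2$ of [3] can each be lowered by a factor of two, and asymptotically by no more. This remains true for strongly connected FSAs with two labels and no unobservable events. It also remains true when the observer may return any fixed number of candidates, or even $o(\log n/\log\log n)$ of them. With $O(\log n)$ candidates, the worst-case delay is still quadratic.

## Discussion on larger estimates

When $r/\log n\to\infty$, we have no upper bound matching Theorem 5. The proof of Theorem 3 shows that such a bound would have arithmetic consequences.

Step 2 of that proof applies to any independent set of $\Gamma_J$. Take $J=\lfloor p/8\rfloor$. By Propositions 1 and 2 and Theorem 4, an independent set of size $r\ge2$ then gives a delayed strongly detectable two-label FSA with at most $n=(2p)^{15}$ states and $K_r=\Omega(n^2)$.

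Suppose that, for each fixed $\alpha>0$, the worst-case value of $K_r$ over such FSAs were $o(n^2)$ whenever $r\ge n^\alpha$. Then the graphs $\Gamma_{\lfloor p/8\rfloor}$ would have independence number $p^{o(1)}$. The eigenvalue estimate above gives only $O(\sqrt p\log p)$, a gap similar to the one familiar from cliques in Paley graphs.
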